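\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\CCV}{\mathrm{CCV}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The Cumulative Constraint Violation of OGD+Projection on i.i.d.\ Input is $\widetilde\Theta\big(\min\{d,\ \sqrt d\,T^{1/8},\ T^{5/8}\}\big)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained online convex optimization, a learner picks $x_t\in\cX\subset\R^d$ on each of $T$ rounds, and only then sees that round's convex loss and convex constraint. Balasundaram, Mahendran and Vaze showed that the OGD+Projection algorithm can incur a cumulative constraint violation (CCV) of $\Omega(T^{\frac{d-1}{2d}})$. Their adversary orders the constraints carefully and uses the losses to steer the iterate from one constraint to the next. We determine how large a lower bound is possible without either device. We construct i.i.d.\ constraints and a single linear loss for which the expected CCV is $\Omega(\min\{d,\sqrt d\,T^{1/8},T^{5/8}\})$, and we prove that no i.i.d.\ or randomly ordered input exceeds this by more than a factor $O(\log^2T)$. For $d\ge T$ the rate is exactly $\Theta(T^{5/8})$. This is polynomially worse than the $O(\sqrt T\log T)$ that an earlier algorithm guarantees on all inputs. For fixed $d$, random ordering reduces the expected CCV to $O(\log T)$.
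\end{abstract}

\section{Introduction}

Constrained online convex optimization (COCO) is played for $T$ rounds on a closed convex set $\cX$ contained in the Euclidean ball $\Ball(0,D)\subset\R^d$. On round $t$ the learner plays $x_t\in\cX$ and then receives a loss $f_t$ and a constraint $g_t(x)\le0$. Both functions are convex and $G$-Lipschitz on $\R^d$. The actions that satisfy the first $t$ constraints form the nested sets
\[
S_0=\cX,\qquad S_t=\{x\in S_{t-1}:g_t(x)\le0\},
\]
and we make the usual feasibility assumption $S_T\neq\varnothing$. The learner is judged by its regret and its cumulative constraint violation,
\[
\mathrm{Regret}=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S_T}\sum_{t=1}^Tf_t(x),
\qquad
\CCV=\sum_{t=1}^T\big(g_t(x_t)\big)^+ .
\]

We study two kinds of random input. In an \emph{i.i.d.\ instance}, the pairs $(f_t,g_t)$ are drawn independently from one distribution, and some point of $\cX$ satisfies all constraints in its support. In a \emph{random-order instance}, a fixed feasible list of $T$ pairs is presented in uniformly random order. Shuffling an i.i.d.\ sample does not change its law. Hence upper bounds for random-order instances also hold for i.i.d.\ instances, and lower bounds transfer in the other direction.

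\subsection{Prior Work}

\textbf{(A) Upper bounds for adversarial input:} Sinha and Vaze \cite{SV24} obtained regret $O(\sqrt T)$ and CCV $O(\sqrt T\log T)$, with constants independent of $d$. The OGD+Projection algorithm of Vaze and Sinha \cite{VS25} takes a gradient step and projects the result onto $S_t$. Its regret is $O(\sqrt T)$. Its CCV is $O(T^{1/3})$ for $d=2$ \cite{BMV26a} and at most $C_d\sqrt T$ in general, where $C_d$ depends on the dimension \cite{SS26}. A different algorithm, based on convex body chasing, has regret and CCV $O(\sqrt{Td\log(1+d)})$ \cite{SC26}.

\textbf{(B) Lower bounds:} For $d\ge T$ there is an $\Omega(\sqrt T)$ lower bound for all algorithms \cite{SV24}. For fixed $d$, Balasundaram, Mahendran and Vaze \cite{BMV26b} proved the bound $\Omega(T^{\frac{d-1}{2d}})$ for OGD+Projection. They cut caps from concentric spheres, in an order that keeps consecutive caps close, and choose losses that move the iterate into each cap just before it is cut. Independently, Sarkar and Sinha \cite{SS26} used layered packings to prove $\Omega((\log T)^{\frac{d-1}{d+1}}/\log\log T)$ for no-regret algorithms, and they proved $\Omega(T^{\frac{d-1}{2(d+3)}})$ for algorithms with an interval regret guarantee. All of these inputs are adversarial.

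\textbf{(C) Random input:} Results for stochastic constraints, such as those in \cite{YNW17,YLL26}, concern other algorithms and the signed sum $\sum_tg_t(x_t)$. Randomly ordered losses on a fixed domain are studied in \cite{GKL20}. The scenario approach bounds the probability that the solution of a sampled convex program violates a new constraint, in terms of the dimension \cite{CC05} or of a margin \cite{Lau23}. Section~\ref{sec:count} is a covering argument of this type, adapted to random order.

The constructions closest to ours come from stochastic convex optimization. Feldman \cite{Fel16} used codes to show that some empirical risk minimizer overfits in dimension linear in the sample size. Burla and Livni \cite{BL26} showed that all sufficiently accurate minimizers can overfit. They add coordinates that record the sample and link them to Feldman's codewords. The building block of Section~\ref{sec:construction} is a version of these two ideas for hard constraints.

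\subsection{Our Contributions}

We determine the worst-case expected CCV of OGD+Projection on random input for every $d$ and $T$, up to logarithmic factors. If each constraint is a maximum of $m$ affine functions, with $m=\infty$ standing for general convex constraints, the answer is
\[
\widetilde\Theta\Big(GD\sqrt{\min\{d,T\}\cdot\min\{d,\ \log(2m),\ T^{1/4}\}}\Big),
\]
where $\widetilde\Theta$ hides powers of $\log T$. The two main cases are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $d\le T^{1/4}$ & $T^{1/4}\le d\le T$ & $d\ge T$\\
\midrule
general convex constraints & $\widetilde\Theta(d)$ & $\widetilde\Theta(\sqrt d\,T^{1/8})$ & $\Theta(T^{5/8})$\\
$m$ polynomial in $T$ & $\widetilde\Theta(\sqrt d)$ & $\widetilde\Theta(\sqrt d)$ & $\widetilde\Theta(\sqrt T)$\\
\bottomrule
\end{tabular}
\end{center}

The exponents in \cite{BMV26b} increase to $1/2$. When the dimension grows with $T$, our lower bound passes this limit with no ordering and no steering. For $d\ge T^{3/4+\varepsilon}$, OGD+Projection can thus be polynomially worse than the algorithm of \cite{SV24} even on i.i.d.\ input. The bound holds for every algorithm that respects past constraints and has regret $O(\sqrt T)$ on all intervals. With polynomially many affine pieces, in contrast, OGD+Projection is optimal among all algorithms up to logarithmic factors (see Proposition~\ref{prop:sqrt}).

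In fixed dimension, the polynomial bound of \cite{BMV26b} cannot be extended to random input, since the expected CCV is then $O(d\log T)$. We show that their layered packing still yields $\Omega((\log T)^{1-2/d})$ for $d\ge3$. We do not determine the exact power of $\log T$ when $d<T$.

\section{OGD+Projection Algorithm on Random Input}

Write $\cP_S$ for Euclidean projection onto $S$. The OGD+Projection algorithm \cite{VS25}, denoted $\cA$, starts from an arbitrary $x_1\in\cX$ and plays
\begin{equation}\label{eq:alg}
x_{t+1}=\cP_{S_t}\big(x_t-\eta_t\nabla f_t(x_t)\big),\qquad \eta_t=\frac{2D}{G\sqrt t}.
\end{equation}
These are the step sizes used in \cite{BMV26b}. Each loss comes with a fixed choice of subgradient at every point. We say that a constraint has \emph{$m$ pieces} if it is a maximum of at most $m$ affine functions whose gradients have norm at most $G$. The value $m=\infty$ imposes no restriction. Throughout,
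\[
n=\min\{d,T\},\qquad \kappa=\min\{d,\ \log_2(2m),\ T^{1/4}\},\qquad L=1+\ln T .
\]

\begin{theorem}\label{thm:lower}
For all $d$, $T$ and $m$, there is an i.i.d.\ instance in $\R^d$, with the same linear loss on every round and constraints with $m$ pieces, on which $\cA$ has
\[
\E[\CCV]\ge\frac{GD}{3200}\sqrt{n\kappa}.
\]
In particular, $\E[\CCV]=\Omega(GD\,T^{5/8})$ for $d\ge T$ and $m=\infty$.
\end{theorem}

\begin{theorem}\label{thm:upper}
On every random-order or i.i.d.\ instance in $\R^d$ whose constraints have $m$ pieces, $\cA$ has
\[
\E[\CCV]\le GD\,\min\big\{18\,T^{5/8},\ \ 24\,dL,\ \ 126\,L^2\sqrt{n\kappa}\big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:fixed}
Fix $d\ge3$. For all large $T$, there is an i.i.d.\ instance in $\R^d$, with the same linear loss on every round, on which $\cA$ has $\E[\CCV]=\Omega\big(GD(\log T)^{1-2/d}\big)$. The implied constant depends only on $d$.
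\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:fixed} are proved in Sections~\ref{sec:upper} and~\ref{sec:fixed}. Theorem~\ref{thm:lower} uses only two properties of $\cA$. Call an online algorithm \emph{$R$-tracking} if
\begin{enumerate}
\item it always plays $x_t\in S_{t-1}$, and
\item whenever all losses equal one linear function $f$, it satisfies (in expectation, if it is randomized)
\[
\sum_{r=s}^t\Big(f(x_r)-\min_{S_t}f\Big)\le R\,GD\qquad\text{for all }1\le s\le t\le T.
\]
\end{enumerate}

\begin{theorem}\label{thm:tracking}
Let $R\ge1$ and $\kappa_R=\min\{d,\log_2(2m),\sqrt{T/R}\}$. For every $R$-tracking algorithm there is an i.i.d.\ instance in $\R^d$, with the same linear loss on every round and constraints with $m$ pieces, on which
\[
\E[\CCV]\ge\frac{GD}{2400}\sqrt{n\kappa_R}.
\]
\end{theorem}

After rescaling the space and the functions, we assume $D=G=1$ in all proofs.

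\subsection{Construction of the vectors and the random constraints}\label{sec:construction}

The instance is a product of $b$ identical blocks. A block has $k$ constraints and one vertex for each subset of them. The minimizer of the loss is the vertex of the subset seen so far, and this vertex violates every unseen constraint of the block by a constant. An algorithm that stays near the minimizer is therefore charged for each new constraint, whatever the order of arrival.

Fix integers $b,k\ge1$ with $7bk\le n$, and write $[k]=\{1,\dots,k\}$.

\paragraph{The vectors.}

\begin{proposition}\label{prop:code}
There are unit vectors $w_A\in\R^{6k}$, one for each $A\subseteq[k]$, such that $w_A^\top w_B\le\frac12$ whenever $A\ne B$.
\end{proposition}

\begin{proof}
Choose the vectors greedily from $\{\pm(6k)^{-1/2}\}^{6k}$. By Hoeffding's inequality, each chosen vector has inner product above $\frac12$ with at most a fraction $e^{-6k/8}<2^{-k}$ of this set. So at least $2^k$ vectors can be chosen.
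\end{proof}

\paragraph{One block.}
Write the points of $\R^{7k}$ as $z=\frac12(u,\,y/\sqrt k)$, with $u\in\R^{6k}$ and $y\in\R^k$. Let $\mathbf 1_A\in\{0,1\}^k$ be the indicator vector of $A$, and set
\[
z_A=\tfrac12\big(w_A,\ \mathbf 1_A/\sqrt k\big),\qquad K=\conv\{z_A:A\subseteq[k]\}\subset\Ball(0,1).
\]
The loss and the constraints of the block are
\begin{equation}\label{eq:block}
\phi(z)=\frac1{2k}\sum_{i=1}^ky_i,\qquad
h_i(z)=\frac12\max\Big\{\frac{1-y_i}{\sqrt k},\ \max_{B\not\ni i}\Big(w_B^\top u-\frac12\Big)\Big\},\quad i\in[k].
\end{equation}
As a function of $z$, $\phi$ is linear with a gradient of norm one. Each $h_i$ is a maximum of $2^{k-1}+1\le2^k$ affine functions with gradients of norm one. For $A\subseteq[k]$, let
\[
K_A=\{z\in K:\ h_i(z)\le0\text{ for all }i\in A\}.
\]

\begin{proposition}\label{prop:block}
We have $K_A=\conv\{z_B:B\supseteq A\}$ and $\min_{K_A}\phi=\frac{|A|}{2k}$. Moreover, for all $z\in K_A$ and $i\notin A$,
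\begin{equation}\label{eq:overfit}
h_i(z)\ge\frac14-2k\Big(\phi(z)-\min_{K_A}\phi\Big).
\end{equation}
\end{proposition}

\begin{proof}
If $i\in B$, then $h_i(z_B)\le0$: the point $z_B$ has $y_i=1$, and $w_{B'}^\top w_B\le\frac12$ for every $B'\not\ni i$. By convexity, $\conv\{z_B:B\supseteq A\}\subseteq K_A$.

Conversely, write $z\in K_A$ as a convex combination $\sum_B\lambda_Bz_B$. For $i\in A$, the constraint $h_i(z)\le0$ gives $\sum_{B\ni i}\lambda_B=y_i\ge1$. Hence $\lambda_B=0$ unless $B\supseteq A$. This proves the first claim. The second follows from $\phi(z_B)=|B|/(2k)$.

Let $\epsilon=\phi(z)-|A|/(2k)$. Every $B\ne A$ with $\lambda_B>0$ has $|B|\ge|A|+1$, so $1-\lambda_A\le2k\epsilon$. Therefore
\[
w_A^\top u\ge\lambda_A-(1-\lambda_A)\ge1-4k\epsilon .
\]
If $i\notin A$, then $B=A$ occurs in the inner maximum in \eqref{eq:block}, which gives \eqref{eq:overfit}.
\end{proof}

\paragraph{The product.}
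Define
\[
\cX=\Big\{x=\frac1{\sqrt b}(z^1,\dots,z^b):\ z^1,\dots,z^b\in K\Big\}\subset\Ball(0,1),
\]
padded with zero coordinates to lie in $\R^d$. For $j\in[b]$ and $i\in[k]$, let
\[
f(x)=\frac1b\sum_{j=1}^b\phi(z^j),\qquad g^{(j,i)}(x)=\frac1{\sqrt b}\,h_i(z^j).
\]
As functions of $x$, $f$ is linear with a gradient of norm one, and $g^{(j,i)}$ is $1$-Lipschitz with $2^k$ pieces.

\paragraph{The distribution.}
The loss is $f$ on every round. The constraint equals each $g^{(j,i)}$ with probability $\frac1{2T}$, and it is the zero function otherwise. This is a valid distribution because $bk\le T$. The point with $z^1=\dots=z^b=z_{[k]}$ satisfies every constraint.

\subsection{Completing the Proofs of Theorems~\ref{thm:lower} and~\ref{thm:tracking}}

For an instance with a single linear loss $f$ and an algorithm that plays $x_t\in S_{t-1}$, define the optimality gaps
\[
e_t=f(x_t)-\min_{S_{t-1}}f\ \ge0,\qquad \Gamma=\sum_{t=1}^Te_t .
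\]
We show that a small $\Gamma$ forces a large CCV, and then that tracking algorithms have a small $\Gamma$.

\begin{proposition}\label{prop:gap-ccv}
On the instance of Section~\ref{sec:construction}, every algorithm that plays $x_t\in S_{t-1}$ has
\[
\E[\CCV]\ge\frac{k\sqrt b}{16}\Big(1-\frac{16k\,\E[\Gamma]}{T}\Big).
\]
\end{proposition}

\begin{proof}
Fix $t$. Let $A_j$ be the set of $i$ such that $g^{(j,i)}$ was drawn before round $t$, and let $U_t=\sum_j(k-|A_j|)$ be the number of unseen constraints. Then $S_{t-1}=b^{-1/2}(K_{A_1}\times\dots\times K_{A_b})$. Write $x_t=b^{-1/2}(z^1,\dots,z^b)$ and $\epsilon_j=\phi(z^j)-\min_{K_{A_j}}\phi\ge0$, so that $\sum_j\epsilon_j=b\,e_t$.

The constraint $g_t$ is independent of the past and of $x_t$. Keeping only the unseen constraints and applying \eqref{eq:overfit},
\begin{equation}\label{eq:round}
\E\big[(g_t(x_t))^+\big]\ge\frac1{2T\sqrt b}\,\E\sum_{j=1}^b\sum_{i\notin A_j}\Big(\frac14-2k\epsilon_j\Big)\ge\frac1{2T\sqrt b}\Big(\frac{\E[U_t]}4-2k^2b\,\E[e_t]\Big).
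\end{equation}
Also $\E[U_t]=bk(1-\frac1{2T})^{t-1}\ge bk/2$. Summing over $t$ gives the claim.
\end{proof}

\begin{proposition}\label{prop:gap}
Let $1\le R\le T$. On any instance with a single linear loss, an $R$-tracking algorithm has $\E[\Gamma]\le6\sqrt{RT}$.
\end{proposition}

\begin{proof}
Fix the sequence of constraints and let $v_t=\min_{S_t}f$. This sequence is nondecreasing, and $v_T-v_0\le2$. Split the horizon into at most $2\sqrt{T/R}$ intervals of length at most $\ell=\lceil\sqrt{RT}\rceil\le2\sqrt{RT}$. On one such interval $[s,t]$,
\[
\E\sum_{r=s}^te_r=\E\sum_{r=s}^t\big(f(x_r)-v_t\big)+\sum_{r=s}^t(v_t-v_{r-1})\le R+\ell\,(v_t-v_{s-1}).
\]
The last term telescopes over the intervals, so $\E[\Gamma]\le2\sqrt{RT}+2\ell\le6\sqrt{RT}$.
\end{proof}

For small $\kappa_R$ we use a standard argument with hidden signs. It is an i.i.d.\ counterpart of the lower bound in \cite{SV24}.

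\begin{proposition}\label{prop:sqrt}
For every online algorithm there is an i.i.d.\ instance in $\R^d$, with zero losses and affine constraints, on which $\E[\CCV]\ge\sqrt n/2$.
\end{proposition}

\begin{proof}
Let $\cX=\Ball(0,1)$ and let $\sigma\in\{\pm1\}^n$ be uniform. On round $t$, draw $i_t$ uniformly from $[n]$ and reveal $g_t(x)=n^{-1/2}-\sigma_{i_t}x(i_t)$, where $x(i)$ is the $i$th coordinate of $x$. The point $\sigma/\sqrt n$, padded with zeros, is feasible.

Condition on the indices. If $i_t$ has not appeared before, then $\sigma_{i_t}$ is independent of $x_t$, so the expected violation on round $t$ is at least $n^{-1/2}$. The expected number of distinct indices is at least $n(1-e^{-T/n})\ge n/2$. The bound therefore holds on average over $\sigma$, and hence for some fixed $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}]
If $\kappa_R<192$, apply Proposition~\ref{prop:sqrt}. Otherwise $R\le T$, and we take
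\[
k=\Big\lfloor\frac{\kappa_R}{192}\Big\rfloor\ge\frac{\kappa_R}{384},\qquad b=\Big\lfloor\frac n{7k}\Big\rfloor\ge\frac n{14k}.
\]
Here $b\ge1$ because $\kappa_R\le n$. Since $k\le\kappa_R-1\le\log_2m$, the constraints have $m$ pieces. By Proposition~\ref{prop:gap},
\[
\frac{16k\,\E[\Gamma]}T\le96k\sqrt{R/T}\le\frac12 .
\]
Proposition~\ref{prop:gap-ccv} now gives
\[
\E[\CCV]\ge\frac{k\sqrt b}{32}\ge\frac1{32}\sqrt{\frac{nk}{14}}\ge\frac{\sqrt{n\kappa_R}}{2400}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\nabla_t=\nabla f_t(x_t)$. For $z\in S_t$, the projection in \eqref{eq:alg} satisfies $(x_t-\eta_t\nabla_t-x_{t+1})^\top(z-x_{t+1})\le0$. Equivalently,
\begin{equation}\label{eq:three}
2\eta_t\nabla_t^\top(x_{t+1}-z)+\|x_{t+1}-x_t\|^2\le\|x_t-z\|^2-\|x_{t+1}-z\|^2 .
\end{equation}
Suppose that all losses equal a linear function $f$. For $s\le t$ and $z\in S_t$,
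\[
\sum_{r=s}^t\big(f(x_r)-f(z)\big)\overset{(a)}{\le}2+\sum_{r=s}^{t-1}\frac{\|x_r-z\|^2-\|x_{r+1}-z\|^2}{2\eta_r}\overset{(b)}{\le}2+\frac2{\eta_T}\le3\sqrt T .
\]
Step $(a)$ uses $f(x_s)-f(z)\le2$ and \eqref{eq:three}. Step $(b)$ is summation by parts, using that $\eta_r$ is nonincreasing and $\|x_r-z\|^2\le4$.

Thus $\cA$ is $R$-tracking with $R=3\sqrt T$. For this $R$ we have $\kappa_R\ge\kappa/\sqrt3$, and the result follows from Theorem~\ref{thm:tracking} since $2400\cdot3^{1/4}<3200$.
\end{proof}

\paragraph{Other step sizes and lazy projection.}
The proof applies, with a different constant, to all nonincreasing step sizes with $\eta_T=\Omega(T^{-1/2})$, including adaptively chosen ones. The lazy update $x_{t+1}=\cP_{S_t}(x_1-\eta_t\sum_{s\le t}\nabla_s)$ does worse. For a single linear loss, its iterate minimizes $t\eta_tf(x)+\frac12\|x-x_1\|^2$ over $S_t$. So $e_{t+1}\le2/(t\eta_t)=t^{-1/2}$ and $\Gamma\le4\sqrt T$. For $d\ge T$ and $m=\infty$, Proposition~\ref{prop:gap-ccv} with $k=\lfloor\sqrt T/128\rfloor$ and $b=\lfloor T/(7k)\rfloor$ then gives $\E[\CCV]=\Omega(T^{3/4})$.

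\paragraph{The ball as action set.}
For $m=\infty$ one may, as in \cite{BMV26b}, use the whole ball as the action set and distances as constraint functions. Replace each constraint $g$ of Section~\ref{sec:construction} by the distance to $\{x\in\cX:g(x)\le0\}$. This does not decrease $g^+$ and does not change $S_t$ for $t\ge1$. Hence \eqref{eq:round} still holds for $t\ge2$, and only the constant is affected.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

It suffices to treat a random-order instance. Call the $T$ pairs in its list \emph{items}, and let $\cF_t$ be the $\sigma$-field generated by the first $t$ items presented. Then $x_t$ is $\cF_{t-1}$-measurable. Given $\cF_{t-1}$, the remaining items arrive in uniformly random order. Since $g_t(x_{t+1})\le0$,
\begin{equation}\label{eq:viol-move}
(g_t(x_t))^+\le\|x_{t+1}-x_t\|\le2 .
\end{equation}
We bound the sum of the squared steps and, separately, the number of large violations.

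\subsection{Squared movement of the iterates}

The idea is to use the average of the last $\sqrt T$ losses as a fixed objective. Its minimum over $S_t$ is monotone in $t$ and bounded. So in a typical window of time, the gradients cannot pull the iterate far from the minimizer at the end of that window.

\begin{lemma}\label{lem:energy}
$\displaystyle\E\sum_{t=1}^T\|x_{t+1}-x_t\|^2\le324\,T^{1/4}$.
\end{lemma}

\begin{proof}
We have $2\eta_t\nabla_t^\top(x_t-x_{t+1})\le2\eta_t^2+\frac12\|x_{t+1}-x_t\|^2$. Combine this with \eqref{eq:three} and sum over an interval $I$ of rounds. For every $z\in S_{\max I}$, we obtain
\begin{equation}\label{eq:window}
\frac12\sum_{t\in I}\|x_{t+1}-x_t\|^2\le4+2\sum_{t\in I}\eta_t\nabla_t^\top(z-x_t)+2\sum_{t\in I}\eta_t^2 .
\end{equation}
This holds for every order of the items, so $z$ may depend on the whole order.

\medskip\noindent\textbf{Windows and comparators.}
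Let $q=\lceil\sqrt T\rceil$ and $J=\lceil\sqrt q\rceil\le2\sqrt q$. For $0\le j\le J$, let $t_j=\min\{j^2q,\,T-q\}$. The windows $I_j=\{t_{j-1}+1,\dots,t_j\}$, some of which may be empty, partition $\{1,\dots,T-q\}$. They satisfy
\begin{equation}\label{eq:mass}
\sum_{t\in I_j}\eta_t\le\int_{(j-1)^2q}^{j^2q}\frac{2\,ds}{\sqrt s}=4\sqrt q .
\end{equation}
Define $F=\frac1q\sum_{s>T-q}f_s$, with subgradient $\nabla F=\frac1q\sum_{s>T-q}\nabla f_s$. Let $z_j$ minimize $F$ over $S_{t_j}$, and put $v_j=F(z_j)$. Then $v_0\le\dots\le v_J\le v_0+2$.

For $t\le T-q$, let $\bar\nabla_t=\E[\nabla_t\mid\cF_{t-1}]$. This is the average of the subgradients at $x_t$ of the $T-t+1$ remaining losses. Decompose
\[
\nabla_t=\nabla F(x_t)+\xi_t+\zeta_t,\qquad \xi_t=\nabla_t-\bar\nabla_t,\qquad\zeta_t=\bar\nabla_t-\nabla F(x_t).
\]
We apply \eqref{eq:window} with $I=I_j$ and $z=z_j$, and bound the contribution of each term.

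\medskip\noindent\textbf{The term $\nabla F(x_t)$.}
For $t\in I_j$ we have $x_t\in S_{t_{j-1}}$, so $F(x_t)\ge v_{j-1}$. By convexity and \eqref{eq:mass},
\[
2\sum_{t\in I_j}\eta_t\nabla F(x_t)^\top(z_j-x_t)\le2\sum_{t\in I_j}\eta_t\big(v_j-F(x_t)\big)\le8\sqrt q\,(v_j-v_{j-1}).
\]

\noindent\textbf{The term $\xi_t$.}
The $\xi_t$ are martingale differences with $\E\|\xi_t\|^2\le1$, and $\E[\xi_t^\top x_t]=0$. Since $\|z_j\|\le1$,
\[
2\,\E\sum_{t\in I_j}\eta_t\xi_t^\top(z_j-x_t)\le2\,\E\Big\|\sum_{t\in I_j}\eta_t\xi_t\Big\|\le2\Big(\sum_{t\in I_j}\eta_t^2\Big)^{1/2}\le1+\sum_{t\in I_j}\eta_t^2 .
\]

\noindent\textbf{The term $\zeta_t$.}
Given $\cF_{t-1}$, the last $q$ items form a uniformly random $q$-subset of the remaining items. Thus $\nabla F(x_t)$ is the mean of $q$ draws without replacement from a population of vectors of norm at most one, whose mean is $\bar\nabla_t$. The variance of such a mean is at most $1/q$, so $\E\|\zeta_t\|\le q^{-1/2}$. By \eqref{eq:mass},
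\[
2\,\E\sum_{t\in I_j}\eta_t\zeta_t^\top(z_j-x_t)\le4\sum_{t\in I_j}\eta_t\,\E\|\zeta_t\|\le16 .
\]

\noindent\textbf{Summing.}
Adding these bounds over the windows gives
\[
\frac12\,\E\sum_{t\le T-q}\|x_{t+1}-x_t\|^2\le21J+16\sqrt q+3\sum_{t\le T-q}\eta_t^2 .
\]
For the last $q$ rounds, apply \eqref{eq:window} with any $z\in S_T$. Their step sizes sum to at most $\sum_{t\le q}\eta_t\le4\sqrt q$, so the right side of \eqref{eq:window} is at most $4+16\sqrt q+2\sum_{t>T-q}\eta_t^2$.

Finally, $\sum_{t\le T}\eta_t^2\le4L\le16\,T^{1/4}$ and $\sqrt q\le\sqrt2\,T^{1/4}$. Hence
\[
\frac12\,\E\sum_{t=1}^T\|x_{t+1}-x_t\|^2\le4+74\sqrt q+48\,T^{1/4}\le157\,T^{1/4}.\qedhere
\]
\end{proof}

\subsection{Number of large violations}\label{sec:count}

For $0<\gamma\le2$, let $N(\gamma)$ be the number of rounds with $g_t(x_t)>\gamma$. Call a finite set $\cN\subset\R^d$ an \emph{$\epsilon$-cover} if for every $x\in\cX$ there is a $y\in\cN$ such that $|g(x)-g(y)|\le\epsilon$ for all constraints $g$ in the list.

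\begin{lemma}\label{lem:count}
If $\cN$ is a $(\gamma/2)$-cover, then $\E[N(\gamma)]\le3L\,(1+\ln|\cN|)$.
\end{lemma}

\begin{proof}
For $y\in\cN$, let $V_y$ be the set of items whose constraint has $g(y)>\gamma/2$. Fix $t\ge2$. Let $W_t$ be the largest size of a set $V_y$ that contains none of the first $t-1$ items.

Choose, as a function of $x_t$, a point $y\in\cN$ that covers $x_t$. Since $x_t\in S_{t-1}$, the set $V_y$ contains none of the first $t-1$ items, so $|V_y|\le W_t$. If $g_t(x_t)>\gamma$, then the $t$th item belongs to $V_y$. Hence
\[
\Pr\big(g_t(x_t)>\gamma\mid\cF_{t-1}\big)\le\frac{W_t}{T-t+1}.
\]
A fixed set of at least $w$ items avoids the first $t-1$ positions with probability at most $e^{-w(t-1)/T}$. By a union bound over $\cN$,
\[
\E[W_t]\le\int_0^\infty\min\big\{1,\ |\cN|e^{-w(t-1)/T}\big\}\,dw=\frac{T(1+\ln|\cN|)}{t-1}.
\]
Since $\frac T{(t-1)(T-t+1)}=\frac1{t-1}+\frac1{T-t+1}$, the rounds $t\ge2$ contribute at most $2L(1+\ln|\cN|)$ in expectation. The first round contributes at most one.
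\end{proof}

\begin{lemma}\label{lem:covers}
For $0<\gamma\le2$,
\begin{align}
\E[N(\gamma)]&\le6Ld\,\ln(1+4/\gamma),\label{eq:Nd}\\
\E[N(\gamma)]&\le48L^2\log_2(2m)/\gamma^2.\label{eq:Nm}
\end{align}
\end{lemma}

\begin{proof}
A maximal $(\gamma/2)$-separated subset of $\cX$ is a $(\gamma/2)$-cover. By comparing volumes, it has at most $(1+4/\gamma)^d$ points. Since $\ln(1+4/\gamma)\ge1$, Lemma~\ref{lem:count} gives \eqref{eq:Nd}.

For \eqref{eq:Nm}, we may assume $m<\infty$. We build a cover with the perceptron, following Zhang \cite{Zha02}. Let $H$ consist of the gradients of all affine pieces in the list and their negatives, so $|H|\le2mT$. Put $\epsilon=\gamma/2$. Given $x\in\cX$, start from $y=0$. While some $a\in H$ has $a^\top(x-y)>\epsilon$, replace $y$ by $y+\epsilon a$.

Each update reduces $\|x-y\|^2$ by more than $\epsilon^2$, so there are at most $\epsilon^{-2}$ updates. At the end, the values of every affine piece at $x$ and at $y$ differ by at most $\epsilon$, and the same is then true of every constraint. The sums of at most $\epsilon^{-2}$ elements of $\epsilon H$ therefore form an $\epsilon$-cover $\cN$, with $|\cN|\le(2mT+1)^{4/\gamma^2}$. Thus
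\[
1+\ln|\cN|\le\frac{8\ln(2mT+1)}{\gamma^2}\le\frac{16L\log_2(2m)}{\gamma^2},
\]
and Lemma~\ref{lem:count} gives \eqref{eq:Nm}.
\end{proof}

\subsection{Combining the bounds}

By \eqref{eq:viol-move}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:energy},
\[
\E[\CCV]\le\big(T\cdot324\,T^{1/4}\big)^{1/2}=18\,T^{5/8}.
\]
Next, $\CCV=\int_0^2N(\gamma)\,d\gamma$ and $\int_0^2\ln(1+4/\gamma)\,d\gamma=6\ln6-10\ln2<4$. So \eqref{eq:Nd} gives $\E[\CCV]\le24\,dL$.

For the third bound, \eqref{eq:viol-move} and Lemma~\ref{lem:energy} give $\E[N(\gamma)]\le324\,T^{1/4}/\gamma^2$, and \eqref{eq:Nd} gives $\E[N(\gamma)]\le48Ld/\gamma^2$. Together with \eqref{eq:Nm}, these yield
\[
\E[N(\gamma)]\le324L^2\kappa/\gamma^2 .
\]
Also $N(\gamma)\le T$ always, and $\ln(1+4/\gamma)\le2L$ for $\gamma\ge1/T$. So $\E[N(\gamma)]\le12L^2n$ for $\gamma\ge1/T$. The range $\gamma<1/T$ contributes at most one to the integral. Therefore
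\[
\E[\CCV]\le1+L^2\int_0^\infty\min\Big\{12n,\ \frac{324\kappa}{\gamma^2}\Big\}\,d\gamma=1+2L^2\sqrt{12\cdot324\,n\kappa}\le126\,L^2\sqrt{n\kappa}.
\]
This proves Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{sec:fixed}

We place the layered packing of \cite{BMV26b} in $\R^{d-1}$ and use the last coordinate to rank its points. The constraints get geometrically decreasing probabilities, which play the role of the geometrically growing phases in \cite{SS26}. Let $T$ be large and $P=\lfloor\frac18\log_2T\rfloor$.

\subsection{Construction of the layers and the random constraints}

Let $M\ge2$ be an integer. By comparing surface areas, a maximal $\sqrt{2/M}$-separated set $\mathcal U$ of unit vectors in $\R^{d-1}$ has at least $c_dM^{(d-2)/2}$ elements, where $c_d>0$ depends only on $d$. Distinct $u,u'\in\mathcal U$ satisfy $u^\top u'\le1-1/M$. Choose the least $M\ge2$ with $c_dM^{d/2}\ge P+1$, so that $M=O(P^{2/d})$.

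For $l=1,\dots,M$, let $r_l=1-\frac{l-1}{2M}\ge\frac12$. List the points $r_lu$, $u\in\mathcal U$, in order of increasing $l$, and keep the first $P+1$ of them as $z_0,\dots,z_P$. If $z_p=r_lu$, then every later point $z$ satisfies
\[
u^\top z\le\max\Big\{r_l\Big(1-\frac1M\Big),\ r_l-\frac1{2M}\Big\}=u^\top z_p-\frac1{2M}.
\]
Define $a_p=\frac12(z_p,\,p/P)\in\Ball(0,1)$ and $C_p=\conv\{a_p,\dots,a_P\}$. The inequality above gives
\begin{equation}\label{eq:sep}
\dist(a_{p-1},C_p)\ge\frac1{4M},\qquad p=1,\dots,P .
\end{equation}

Take $\cX=C_0$, and let the loss $f$ be the last coordinate. For $p=1,\dots,P$, the constraint $\dist(\cdot,C_p)$ is drawn with probability $\pi_p=2^{P-p+1}/T$. Otherwise the constraint is the zero function. The probabilities sum to less than one for large $T$, and $a_P$ satisfies every constraint.

\subsection{Completing the Proof of Theorem~\ref{thm:fixed}}

Call the largest index drawn so far the \emph{level}, with level $0$ if none has been drawn. At level $p$, the current feasible set is $C_p$. Call a round \emph{good} if it raises the level by exactly one, and let $Q$ be the number of good rounds.

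\begin{lemma}\label{lem:good}
$\E[Q]\ge P/9$.
\end{lemma}

\begin{proof}
Continue the draws indefinitely. Note that $\pi_p\ge\sum_{p'>p}\pi_{p'}$ for every $p$. Fix $p\in[P]$. With probability at least $\frac12$, the level equals $p-1$ at some time. Given this, its next value is $p$ with probability at least $\frac12$. Such a step occurs at the first appearance of the index $p$. That appearance comes after round $T$ with probability $(1-\pi_p)^T\le e^{-2}$. So the level steps from $p-1$ to $p$ within $T$ rounds with probability at least $\frac14-e^{-2}>\frac19$.
\end{proof}

Suppose that round $t$ raises the level from $p-1$ to $p$. Then $x_t$ is a convex combination of $a_{p-1},\dots,a_P$. The loss at each of $a_p,\dots,a_P$ exceeds $f(a_{p-1})$ by at least $\frac1{2P}$. These points thus have total weight at most $2Pe_t$, and so $\|x_t-a_{p-1}\|\le4Pe_t$. By \eqref{eq:sep},
\[
g_t(x_t)\ge\frac1{4M}-4Pe_t .
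\]
The gap $e_t\ge0$ is determined by the past. Given the past, round $t$ is good with probability at most $\pi_1\le T^{-7/8}$. Also $\E[\Gamma]\le11\,T^{3/4}$, by Proposition~\ref{prop:gap} with $R=3\sqrt T$. Summing over the good rounds and using Lemma~\ref{lem:good},
\[
\E[\CCV]\ge\frac{\E[Q]}{4M}-4P\pi_1\E[\Gamma]\ge\frac P{36M}-44P\,T^{-1/8}=\Omega\big(P^{1-2/d}\big).
\]
Since $P=\Theta(\log T)$, this proves Theorem~\ref{thm:fixed}.\qed

\end{document}
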